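\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Stability of average predictive control]
{A short proof of the stability theorem for average predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Average predictive control replaces a map $f$ having a $T$-cycle by a linear
combination of iterates of $f$, whose weights are the coefficients of a real
polynomial $r$ with $r(1)=1$. Dmitrishin, Iacob and Stokolos proved that for
$f\in C^1$ the controlled cycle is locally asymptotically stable if
$|\mu\,r(\mu)^T|<1$ for every multiplier $\mu$ of the original cycle. We show
that the matrix computation behind this theorem can be replaced by one
differentiation of the statement that the iterates of $f$ commute. No matrix is
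inverted, so a singular Jacobi matrix needs no separate limiting argument. The
map has to be differentiable only at the points of the cycle.
\end{abstract}

\maketitle

\section{Introduction}

A chaotic attractor typically contains many unstable cycles, and making one of
them stable is a standard way to obtain regular motion. This approach to the
control of chaos goes back to Ott, Grebogi and Yorke \cite{OGY}. When the cycle
is not known in advance, the feedback can be built from past states, as in the
delayed feedback of Pyragas \cite{Pyr}, or from predicted states, as in the
methods of Ushio and Yamamoto \cite{UY} and Polyak \cite{Pol}.

Dmitrishin, Iacob and Stokolos \cite{DIS} generalized Polyak's method by
averaging several predicted states. Their main theorem
\cite[Theorem 4.1]{DIS} gives a stability condition that involves only the
weights and the multipliers of the uncontrolled cycle. The method was later
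applied to periodic systems \cite{DSY} and to the generalized tent map
\cite{ADRSS}. In the latter case the derivatives are numbers, and the
controlled multiplier can be computed directly.

In higher dimensions the derivatives at different points of the cycle need not
commute, and nearly all of the proof in \cite{DIS} goes into finding the Jacobi
matrix of the controlled cycle. That computation, which draws on \cite{Pol},
introduces two families of partial products, expresses the derivatives of the
predicted states at every point of the cycle through them, and inserts inverse
matrices to make the resulting product telescope. The singular case is then
treated by perturbation and a passage to the limit.

The purpose of this note is to remove that computation. We change the order of
the \emph{maps}, which commute, before taking derivatives, which do not. One
differentiation at one point then gives the recurrence \eqref{key} below, and
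the theorem follows. The underlying idea is familiar from Floquet theory: a
shift by one period multiplies a fundamental matrix on the right by the
monodromy matrix \cite[Section 3.4]{Ela}. The theorem and the formula for the
Jacobi matrix are due to the authors of \cite{DIS}; what is offered here is the
shorter derivation. All comparisons and statement numbers refer to the arXiv
version of \cite{DIS}. The full text of \cite{DSY} was not available for
comparison.

Section 2 fixes the notation, and the proof occupies the beginnings of
Sections 3 and 4. We then discuss the choice of weights and give an example with
a singular Jacobi matrix.

\section{Problem statement}

Let the system
\begin{equation}\label{open}
x_{n+1}=f(x_n),\qquad x_n\in\mathbb R^m,
\end{equation}
have a $T$-cycle $\{\eta_1,\dots,\eta_T\}$. We continue the numbering
periodically, so that $f(\eta_n)=\eta_{n+1}$ for all $n\ge1$. Throughout, $f$ is
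defined in a neighborhood of the cycle and is differentiable at the points of
the cycle. Its $n$-th iterate is written $f^{(n)}$, with $f^{(0)}(x)=x$. The
\emph{Jacobi matrix} of the cycle is
\[
J=\bigl(f^{(T)}\bigr)'(\eta_1)=f'(\eta_T)\cdots f'(\eta_1),
\]
and its eigenvalues $\mu_1,\dots,\mu_m$ are the \emph{multipliers}. They do not
depend on which point is numbered first, since $AB$ and $BA$ have the same
characteristic polynomial. We write $\mathbb D$ for the open unit disc. A
superscript $T$ is always an exponent.

Choose real weights $\theta_1,\dots,\theta_N$ with sum $1$, and put
$r(\mu)=\sum_{j=1}^N\theta_j\mu^{j-1}$. The controlled system is
\begin{equation}\label{closed}
x_{n+1}=F(x_n),\qquad F(x)=\sum_{j=1}^N\theta_jf^{((j-1)T+1)}(x).
\end{equation}
Every iterate in this sum sends $\eta_n$ to $\eta_{n+1}$, and hence so does $F$.
The question is when this cycle of $F$ is locally asymptotically stable.

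Like the proof in \cite{DIS}, ours ends with the classical principle of
linearized stability (for a fixed point see \cite[10.1.3]{OR}):
\begin{quote}
\emph{If a map is differentiable at the points of one of its cycles and all
multipliers of that cycle lie in $\mathbb D$, then the cycle is locally
asymptotically stable.}
\end{quote}
For completeness we recall the usual argument. Let $H$ be the map and
$P=(H^{(T)})'(\eta_1)$. Since $P^s\to0$, there is an $s\ge1$ with
$\|P^s\|<1/2$. The map $H^{(sT)}$ fixes $\eta_1$ and has derivative $P^s$ there,
so $|H^{(sT)}(x)-\eta_1|\le\frac12|x-\eta_1|$ on a small ball centered at
$\eta_1$. After shrinking the ball, differentiability also gives a constant $C$
with $|H^{(l)}(x)-\eta_{l+1}|\le C|x-\eta_1|$ for $0\le l<sT$. On that ball,
therefore,
\[
|H^{(n)}(x)-\eta_{n+1}|\le C\,2^{-\lfloor n/(sT)\rfloor}|x-\eta_1|,
\qquad n\ge0.
\]
The same holds with any other point of the cycle numbered first.

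\section{The Jacobi matrix of the controlled cycle}

The iterates of $f$ commute, so for each $n\ge0$ and all $x$ near $\eta_1$,
\begin{equation}\label{comm}
F\bigl(f^{(n)}(x)\bigr)
=\sum_{j=1}^N\theta_j\,f^{(n+1)}\bigl(f^{((j-1)T)}(x)\bigr).
\end{equation}
The inner map $f^{((j-1)T)}$ fixes $\eta_1$ and has derivative $J^{j-1}$ there.
Differentiating \eqref{comm} at $\eta_1$ and writing $D_n=(f^{(n)})'(\eta_1)$,
we get
\begin{equation}\label{key}
F'(\eta_{n+1})\,D_n=D_{n+1}\,r(J).
\end{equation}
Starting from $D_0=I$, apply \eqref{key} for $n=0,1,\dots,T-1$:
\[
F'(\eta_T)\cdots F'(\eta_1)\,D_0
=F'(\eta_T)\cdots F'(\eta_2)\,D_1\,r(J)
=\dots=D_T\,r(J)^T .
\]
Since $D_T=J$, we have proved the following.

\begin{lemma}\label{lem}
As a cycle of system \eqref{closed}, $\{\eta_1,\dots,\eta_T\}$ has the Jacobi
matrix $J\,r(J)^T$.
\end{lemma}

A second scheme in \cite{DIS} takes the average before the last application
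of $f$:
\begin{equation}\label{closed2}
x_{n+1}=G(x_n),\qquad
G(x)=f\Bigl(\sum_{j=1}^N\theta_jf^{((j-1)T)}(x)\Bigr).
\end{equation}
The inner sum and each iterate in it fix $\eta_n$. Hence
$G(\eta_n)=\eta_{n+1}$ and
\[
G'(\eta_n)=\sum_{j=1}^N\theta_j\,f'(\eta_n)\bigl(f^{((j-1)T)}\bigr)'(\eta_n)
=F'(\eta_n),
\]
so the lemma holds for system \eqref{closed2} too.

\section{Main result}

\begin{theorem}[Dmitrishin, Iacob, Stokolos]\label{main}
Let $f$ be differentiable at the points of a $T$-cycle of system \eqref{open}
with multipliers $\mu_1,\dots,\mu_m$, and let
$r(\mu)=\sum_{j=1}^N\theta_j\mu^{j-1}$ be a real polynomial with $r(1)=1$. If
\begin{equation}\label{cond}
\mu_k\,r(\mu_k)^T\in\mathbb D,\qquad k=1,\dots,m,
\end{equation}
then the cycle is locally asymptotically stable for each of the systems
\eqref{closed} and \eqref{closed2}.
\end{theorem}

\begin{proof}
In a complex basis that makes $J$ triangular, $J\,r(J)^T$ is triangular with
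diagonal entries $\mu_k\,r(\mu_k)^T$. By Lemma~\ref{lem} these are the
multipliers of the controlled cycle. They lie in $\mathbb D$, so the principle
of linearized stability applies.
\end{proof}

This contains \cite[Theorem 4.1]{DIS}. The further assumptions made there, that
$f\in C^1$, that $f$ has an invariant convex set and that the original cycle is
unstable, were not used. The rest of this section concerns the choice of the
weights and is not part of the proof.

\subsection{Case of constant weights}

Theorems 4.2--4.4 of \cite{DIS} come from substituting particular polynomials
into \eqref{cond}. We recall these choices.

Let $\widehat\mu_1,\dots,\widehat\mu_q$ be a list of points of the closed left
half-plane that is invariant under conjugation, and take
$r(\mu)=\prod_{i=1}^q(\mu-\widehat\mu_i)/(1-\widehat\mu_i)$. Pairing the
conjugate factors shows that the weights are nonnegative, so
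$|\mu\,r(\mu)^T|\le|\mu|$ on $\mathbb D$. Also $\mu\,r(\mu)^T$ vanishes at each
$\widehat\mu_i$. Thus \eqref{cond} holds when every multiplier lies in
$\mathbb D$ or sufficiently close to some $\widehat\mu_i$.

For $T=1$, let $C_N$ be the Chebyshev polynomial, $C_N(\cos t)=\cos Nt$, put
$\alpha=\pi/(2N)$, and take for $\mu\,r(\mu)$ either
\[
(-1)^{(N-1)/2}\,C_N(\mu\sin\alpha)\quad(N\text{ odd})
\qquad\text{or}\qquad
C_N\bigl(\mu(1-\cos\alpha)+\cos\alpha\bigr).
\]
Both polynomials equal $0$ at $\mu=0$ and $1$ at $\mu=1$. Their modulus is less
than $1$ at all but finitely many points of $[-\csc\alpha,\csc\alpha]$ and of
$[-\cot^2(\alpha/2),1]$, respectively. Thus \eqref{cond} holds when the
multipliers lie in the corresponding interval and avoid those points.

\subsection{Case of state-dependent weights}

For unknown multipliers, \cite[Section 4.6]{DIS} proposes to take $N=m+1$ and
to compute the weights at the current state from
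\begin{equation}\label{var}
\sum_{j=1}^{m+1}\theta_j(x)\mu^{j-1}
=\frac{\det\bigl(\mu I-(f^{(T)})'(x)\bigr)}{\det\bigl(I-(f^{(T)})'(x)\bigr)}.
\end{equation}
Superlinear convergence of this scheme is asserted there and verified for
linear maps. The nonlinear case follows from \eqref{key}.

\begin{corollary}
Let $f$ be of class $C^1$ near a $T$-cycle none of whose multipliers equals $1$.
With the weights \eqref{var}, the map
$\widetilde F(x)=\sum_{j=1}^{m+1}\theta_j(x)f^{((j-1)T+1)}(x)$ has the same
cycle, and its derivative vanishes at each point of the cycle. Hence the cycle
is locally asymptotically stable for $\widetilde F$, and nearby trajectories
converge to it superlinearly.
\end{corollary}

\begin{proof}
Near $\eta_1$ the weights are continuous and have sum $1$. Let $F$ and $r$
correspond to the constant weights $\theta_j(\eta_1)$. Then
\[
\widetilde F(x)-F(x)=\sum_{j=1}^{m+1}\bigl(\theta_j(x)-\theta_j(\eta_1)\bigr)
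\bigl(f^{((j-1)T+1)}(x)-\eta_2\bigr)=o(|x-\eta_1|).
\]
So $\widetilde F(\eta_1)=\eta_2$, and \eqref{key} with $n=0$ gives
$\widetilde F'(\eta_1)=F'(\eta_1)=D_1\,r(J)$. This is zero by the
Cayley--Hamilton theorem. Any point of the cycle may be numbered first.
\end{proof}

\section{Example}

The map $f(x,y)=(x^2-3,\,x)$ has the $2$-cycle $\eta_1=(1,-2)$,
$\eta_2=(-2,1)$, with
\[
f'(\eta_1)=\begin{pmatrix}2&0\\1&0\end{pmatrix},\qquad
f'(\eta_2)=\begin{pmatrix}-4&0\\1&0\end{pmatrix},\qquad
J=\begin{pmatrix}-8&0\\2&0\end{pmatrix}.
\]
The two derivatives are singular and do not commute, and the multipliers are
$-8$ and $0$. Take $r(\mu)=(7+\mu)/8$, that is,
$F=\frac78f+\frac18f^{(3)}$. Since $J^2=-8J$, Lemma~\ref{lem} gives the Jacobi
matrix $r(-8)^2J=J/64$. Direct differentiation agrees with this, because
$F'(\eta_n)=-\frac18f'(\eta_n)$ for $n=1,2$. The controlled cycle has the
multipliers $-1/8$ and $0$ and is locally asymptotically stable.

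\section{Conclusion}

The stability theorem for average predictive control rests on the identity
\eqref{comm}. When $J$ is invertible, its derivative \eqref{key} can be
rewritten as $F'(\eta_{n+1})=D_{n+1}\,r(J)\,D_n^{-1}$, which is the
factorization that \cite{DIS} reaches through its computation with partial
products. Reading \eqref{key} off from the maps makes that computation
unnecessary. Leaving $D_n$ on the left makes the inverse matrices unnecessary,
and with them the distinction of cases and the passage to the limit.

\end{document}
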